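# A short proof of inverse optimality for continuous PWA functions on convexly liftable partitions of polyhedra

Claude

*Autonomous unpublished manuscript*

***Abstract*— Nguyen, Olaru and Rodriguez-Ayerbe showed that a continuous piecewise affine function on a convexly liftable partition of a possibly unbounded polyhedron is the projection of the unique solution of a parametric linear program with one auxiliary variable. Their proof follows the faces of a lifted polyhedron. This note proves the same theorem, for the same linear program, without using faces. After one affine piece is subtracted, optimality and uniqueness both follow from a sign condition, which is checked on one generator of the constraint set at a time. The only result quoted is the Minkowski–Weyl theorem.**

## I. INTRODUCTION

Inverse parametric programming seeks an optimization problem whose solution is a prescribed function of the parameter. Baes, Diehl and Necoara [1] studied it for continuous functions and convex programs. For continuous piecewise affine (PWA) functions, two constructions of a linear program are available. Hempel, Goulart and Lygeros [5] write the function as a difference of convex functions, and recover it as a linear image of an optimizer with up to twice as many components. Nguyen, Olaru, Rodriguez-Ayerbe, Hovd and Necoara [8] use a convex lifting of a bounded partition, and need only one auxiliary variable.

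Theorem 3.1 of Nguyen, Olaru and Rodriguez-Ayerbe [7] extends the second construction to unbounded, convexly liftable partitions. The proof in [7] has three stages:

1. The regions are identified with the lower facets of an auxiliary polyhedron.
2. These facets are lifted to faces of the constraint set, by means of Proposition 5.1 of [8].
3. Uniqueness is obtained by comparing two faces with the same projection.

The method is developed further in [6], [9]. The comparison made here is with the proof printed in [7]. I know of no shorter proof, but have not checked the full texts of [6], [9].

This note replaces the three stages by one observation. Write $z$ for the auxiliary variable and $u$ for the variable to be recovered, and subtract the affine pieces that are active at the given parameter. Every generator of the constraint set then satisfies "$z>0$ or $(z,u)=(0,0)$". Nonnegative combinations inherit this property, so $(0,0)$ is the only minimizer. One auxiliary proposition is used, and it is needed in any case to show that the lifted rays of [7] are unambiguously defined.

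The theorem and the construction are due to [7], [8], and only the proof is offered as new. Its ingredients are classical. Subtracting a supporting affine function is the usual way to settle the equality case of Jensen's inequality. Continuous PWA functions on convex sets are Lipschitz [12], and the nonempty sublevel sets of a closed convex function have the same recession directions [10, Theorem 8.7]. The cases of these facts that are needed are proved below.

## II. PROBLEM FORMULATION

### A. Generalities and basic notions

Write $\mathcal I_N=\{1,\dots,N\}$ and $\mathbb R_+=[0,\infty)$. The symbols $\operatorname{conv}$, $\operatorname{cone}$ and $\oplus$ stand for convex hull, set of nonnegative combinations and Minkowski sum, with $\operatorname{cone}(\emptyset)=\{0\}$. A triple $(x,z,u)$ is a stacked column vector. A polyhedron is the solution set of finitely many nonstrict linear inequalities.

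The Minkowski–Weyl theorem [11, Corollary 7.1b and Section 8.5] states that a set is a polyhedron if and only if it equals $\operatorname{conv}(V)\oplus\operatorname{cone}(R)$ for some finite sets $V,R$. If the polyhedron contains no line, one may take for $V$ its vertices and for $R$ one nonzero vector on each extreme ray.

The next two notions are those of [7].

*Definition 1:* A *polyhedral partition* of a polyhedron $\mathcal X\subseteq\mathbb R^{d_x}$ is a finite family $\{\mathcal X_i\}_{i\in\mathcal I_N}$ of full-dimensional polyhedra, called regions, with union $\mathcal X$ and pairwise disjoint interiors.

*Definition 2:* A *convex lifting* of the partition is a continuous function $\ell:\mathcal X\to\mathbb R$ such that $\ell(p)=a_ip+b_i$ on each $\mathcal X_i$, and $\ell(p)>a_kp+b_k$ whenever $p\in\mathcal X_i\setminus\mathcal X_k$. Here the $a_i$ are row vectors.

In other words, for all $p\in\mathcal X$ and $k\in\mathcal I_N$,

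$$a_kp+b_k\le\ell(p),\quad\text{with equality if and only if }p\in\mathcal X_k. \tag{1}$$

### B. Problem formulation

**Problem statement:** Let $\{\mathcal X_i\}_{i\in\mathcal I_N}$ be a polyhedral partition of $\mathcal X=\{p\mid Hp\le h\}$, and let $f:\mathcal X\to\mathbb R^{d_u}$ be a continuous PWA function,

$$f(p)=f_ip+g_i\quad\text{for }p\in\mathcal X_i. \tag{2}$$

Find a linear program in $(z,u)\in\mathbb R\times\mathbb R^{d_u}$, with parameter $x$, whose solution is unique and has $u=f(x)$ for every $x\in\mathcal X$.

The only assumption is the one made in [7, Theorem 3.1].

*Assumption 1:* The partition admits a convex lifting $\ell$.

## III. CONSTRUCTIVE SOLUTION

We first record that $f$ has the same slope along parallel half-lines of the regions.

*Proposition 1:* Let $f$ be as in (2). If $x+\mathbb R_+r\subseteq\mathcal X_i$ and $y+\mathbb R_+r\subseteq\mathcal X_j$, then $f_ir=f_jr$.

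*Proof:* Let $L$ be the largest operator norm of the matrices $f_k$. Since $\mathcal X$ is convex, the segment joining two points $p,q\in\mathcal X$ splits into finitely many segments, each lying in one region. Summing over them gives $\|f(p)-f(q)\|\le L\|p-q\|$. Hence

$$f(x+tr)-f(y+tr)=f(x)-f(y)+t(f_ir-f_jr)$$

has norm at most $L\|x-y\|$ for all $t\ge0$, which forces $f_ir=f_jr$. ∎

Choose finite sets $V_j,R_j$ with $\mathcal X_j=\operatorname{conv}(V_j)\oplus\operatorname{cone}(R_j)$, and put

$$
\begin{aligned}
V&=\{(v,\ell(v),f(v))\mid j\in\mathcal I_N,\ v\in V_j\},\\
R&=\{(r,a_jr,f_jr)\mid j\in\mathcal I_N,\ r\in R_j\},\\
\Pi&=\operatorname{conv}(V)\oplus\operatorname{cone}(R).
\end{aligned}\tag{3}
$$

The elements of $V\cup R$ are the *generators* of the polyhedron $\Pi$. By Proposition 1, applied to $f$ and to $\ell$, a direction shared by several regions has the same lift in all of them.

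When $V_j$ and $R_j$ are the vertices and extreme rays of $\mathcal X_j$, the set $\Pi$ is exactly the one in [7, (6)]. That choice presupposes that the regions contain no lines. Allowing any $V_j,R_j$ removes this restriction at no cost.

***Theorem 3.1:*** *Let $f$ be a continuous PWA function (2) on a polyhedral partition of a polyhedron $\mathcal X$ satisfying Assumption 1, and let $\Pi$ be given by (3). For every $x\in\mathcal X$, the linear program*

$$\min_{z,u}\ z\quad\text{s.t.}\quad(x,z,u)\in\Pi \tag{4}$$

*has the unique solution $(z,u)=(\ell(x),f(x))$. In particular, $f$ is the orthogonal projection of this solution onto $\mathbb R^{d_u}$.*

*Proof:* Fix $i$ and $x\in\mathcal X_i$, and subtract from $\ell$ and $f$ their $i$-th affine pieces. This preserves (1) and replaces $\Pi$ by its image under

$$(p,z,u)\mapsto(p,\ z-a_ip-b_i,\ u-f_ip-g_i),$$

so it only translates the feasible set of (4) by $-(\ell(x),f(x))$. We may therefore assume that $a_i,b_i,f_i,g_i$ are all zero, and must show that $(0,0)$ is the unique solution. It is feasible, because $x\in\operatorname{conv}(V_i)\oplus\operatorname{cone}(R_i)$ and the generators coming from $\mathcal X_i$ have zero $(z,u)$-part.

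It remains to show that every $(p,z,u)\in\Pi$ satisfies

$$z>0\quad\text{or}\quad(z,u)=(0,0). \tag{5}$$

Nonnegative combinations preserve (5), so it suffices to check the generators.

*Points.* Let $v\in V_j$. By (1) with $k=i$, either $\ell(v)>0$, or $v$ lies in $\mathcal X_i$, where $\ell$ and $f$ vanish.

*Directions.* Let $r\in R_j$ and pick $y\in\mathcal X_j$. For all $t\ge0$ we have $y+tr\in\mathcal X_j$ and $0\le\ell(y+tr)=\ell(y)+t\,a_jr$. Hence $a_jr\ge0$. Suppose that $a_jr=0$. By (1),

$$\mathcal X_i=\{p\mid Hp\le h,\ \ a_kp+b_k\le0\ \text{ for all }k\in\mathcal I_N\}.$$

On the half-line $y+\mathbb R_+r$, the left-hand sides of these inequalities are bounded above, by $h$ and by $\ell(y)$ respectively. Being affine, none of them increases in the direction $r$. Thus $x+\mathbb R_+r\subseteq\mathcal X_i$, and Proposition 1 gives $f_jr=f_ir=0$. ∎

The proof also yields a linear program written directly in inequalities. This consequence is not needed for the theorem.

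*Corollary 1:* Under the hypotheses of Theorem 3.1, there is $M>0$ such that its conclusion remains true when $\Pi$ is replaced by the polyhedron

$$Hx\le h,\qquad\|u-f_ix-g_i\|_\infty\le M(z-a_ix-b_i)\quad\text{for all }i\in\mathcal I_N. \tag{6}$$

*Proof:* For each $i$, after the subtraction made above, the finitely many generators satisfy (5). They therefore satisfy $\|u\|_\infty\le Mz$ for some $M>0$, which can be taken independent of $i$. This inequality passes to nonnegative combinations. In the original coordinates, it follows that $(x,\ell(x),f(x))\in\Pi$ satisfies (6) for every $x\in\mathcal X$. For $x\in\mathcal X_i$, the $i$-th inequality in (6) forces $z>\ell(x)$ unless $(z,u)=(\ell(x),f(x))$. ∎

Evaluated at $(x,\ell(x),f(x))$, the inequalities (6) say that $M\ell\pm f^{(c)}$ is the maximum of its affine pieces, hence convex, for each component $f^{(c)}$ of $f$. Convexification by a large multiple of a lifting is a known device. For partitions of the whole space it follows from the facet-by-facet convexity criterion in [2, Proposition 3.6], whose proof perturbs segments into general position. Neither that criterion nor any perturbation is used here.

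## IV. NUMERICAL EXAMPLES

### Example 1

Partition $\mathcal X=[0,3]\times\mathbb R_+$ into the half-strips $\mathcal X_k=[k-1,k]\times\mathbb R_+$, $k=1,2,3$, with the convex lifting $\ell(x)=\max\{0,\,x_1-1,\,2x_1-3\}$. Let

$$f(x)=x_2+\max\{0,\,1-|x_1-2|\}.$$

In the coordinates $(x_1,x_2,z,u)$,

$$V=\{(0,0,0,0),\,(1,0,0,0),\,(2,0,1,1),\,(3,0,3,0)\},\qquad R=\{(0,1,0,1)\}.$$

For $i=1$, the subtraction replaces $u$ by $u-x_2$. The $(z,u)$-parts of the five generators become $(0,0)$, $(0,0)$, $(1,1)$, $(3,0)$ and $(0,0)$, in agreement with (5). The regions $\mathcal X_1$ and $\mathcal X_3$ are disjoint, yet their vertical rays have the same lift, as Proposition 1 requires.

### Example 2

This example shows why the proof must use the shape of the whole domain. Delete $\mathcal X_2$ from Example 1, so that the domain is no longer a polyhedron. Keep $\ell$, which still satisfies (1), and set $f=0$ on $\mathcal X_1$ and $f=x_2$ on $\mathcal X_3$.

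Now $R$ contains both $(0,1,0,0)$ and $(0,1,0,1)$. At $x=(0,1)$, both $(z,u)=(0,0)$ and $(z,u)=(0,1)$ solve (4), so uniqueness fails. Hypotheses on the union of the regions play a similar role in the study of recession cones of polyhedral complexes by Burgos Gil and Sombra [3]; see also [4].

## V. CONCLUSIONS

The inverse optimality theorem of [7], for continuous PWA functions on convexly liftable partitions of polyhedra, follows from checking the sign condition (5) on the generators of the constraint set. For points the check is the definition of a convex lifting. For directions it reduces to the fact that parallel half-lines carry equal slopes. Optimality and uniqueness are obtained together, with no information about the faces of the lifted polyhedron.

## REFERENCES

[1] M. Baes, M. Diehl, and I. Necoara, "Every continuous nonlinear control system can be obtained by parametric convex programming," *IEEE Transactions on Automatic Control*, vol. 53, no. 8, pp. 1963–1967, 2008.

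[2] M.-C. Brandenburg, M. Grillo, and C. Hertrich, "Decomposition polyhedra of piecewise linear functions," arXiv:2410.04907.

[3] J. I. Burgos Gil and M. Sombra, "When do the recession cones of a polyhedral complex form a fan?" arXiv:1008.2608.

[4] D. Coles and N. Friedenberg, "Locally finite completions of polyhedral complexes," arXiv:2303.12334.

[5] A. B. Hempel, P. J. Goulart, and J. Lygeros, "Every continuous piecewise affine function can be obtained by solving a parametric linear program," in *European Control Conference*, Zürich, 2013, pp. 2657–2662.

[6] N. A. Nguyen, "Explicit robust constrained control for linear systems: analysis, implementation and design based on optimization," Ph.D. dissertation, 2015, HAL tel-01261034.

[7] N. A. Nguyen, S. Olaru, and P. Rodriguez-Ayerbe, "Inverse parametric linear/quadratic programming problem for continuous PWA functions defined on polyhedral partitions of polyhedra," in *54th IEEE Conference on Decision and Control*, Osaka, 2015.

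[8] N. A. Nguyen, S. Olaru, P. Rodriguez-Ayerbe, M. Hovd, and I. Necoara, "Inverse parametric convex programming problems via convex liftings," in *19th IFAC World Congress*, Cape Town, 2014.

[9] N. A. Nguyen, S. Olaru, P. Rodriguez-Ayerbe, M. Hovd, and I. Necoara, "Constructive solution of inverse parametric linear/quadratic programming problems," *Journal of Optimization Theory and Applications*, vol. 172, 2017.

[10] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[11] A. Schrijver, *Theory of Linear and Integer Programming*. John Wiley & Sons, 1998.

[12] S. Scholtes, *Introduction to Piecewise Differentiable Equations*. Springer, 2012.
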